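\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage{parskip}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pairs}{\mathcal{X}\times\mathcal{A}}
\newcommand{\Qfix}{\widetilde{Q}}
\newcommand{\ind}{\mathbf{1}}

\title{Direct Proofs for Trade-Offs in Off-Policy Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rowland, Dabney and Munos showed that an off-policy update with limited data cannot have
small \emph{variance}, \emph{contraction rate}, and \emph{fixed-point bias} all at once. We
prove their theorem by choosing one sign and applying the Cauchy--Schwarz and triangle
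inequalities. The proof dispenses with their error decomposition and with a tacit bound on
the fixed point, and it replaces their factor $1-\delta$ by the optimal
$\min\{1,\sqrt{(1-\delta)/\delta}\}$. We also give a short proof of their other theorem,
the convergence of C-trace, that invokes no stochastic approximation theorem.
\end{abstract}

\section{Introduction}

An off-policy algorithm estimates the value of one policy from data gathered by another.
Importance weighting, Retrace \citep{munos2016}, and uncorrected multi-step returns each pay
for this mismatch in a different way. The main theorem of
\citet[Theorem~2.2]{rowland2020} says that some payment is unavoidable: for every update
rule, a weighted sum of root variance, contraction rate, and fixed-point bias is large on
some MDP. Their second theorem (Theorem~3.5) establishes the convergence of C-trace, an
algorithm that tunes this balance online.

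Both results are reached indirectly. The first goes through the probability of a large
error, then the expected error, then a decomposition of that expectation. The second is
reduced to general theorems of stochastic approximation. We therefore ask:
(i)~Can the three quantities be bounded without studying the random error of the update?
(ii)~Can C-trace be analysed from first principles in a page or so?

Our answer to (i) rests on one deterministic vector, the mean of the update given that the
data miss a set $\Omega$. This vector does not depend on the rewards in $\Omega$, so those
rewards can be chosen to make it wrong. The original proof is already short, and we keep its
hard instances. What we remove are its intermediate probabilistic steps, and with them a
loss in the constant. Our answer to (ii) is to divide the error by its running maximum.
Convergence of the mixture parameter, boundedness of the iterates, and convergence of the
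iterates then all follow from one lemma on real sequences.

Section~\ref{sec:tradeoff} treats the trade-off and Section~\ref{sec:ctrace} treats C-trace.
Section~\ref{sec:related} records the origin of the ingredients. Complete proofs are in
Appendix~\ref{app:proofs}.

\subsection{Notation and definitions}

We work with an MDP with finite state and action spaces $\mathcal X$ and $\mathcal A$,
discount $\gamma\in[0,1)$, and rewards bounded in absolute value by $R_{\max}$. Put
$H=R_{\max}/(1-\gamma)$. We write $z$ for a state-action pair, $S_t=(X_t,A_t)$ for the pair
at time $t$, and $\|\cdot\|$ for the supremum norm. A policy $\pi$ has action-value function
$Q^\pi$, with $\|Q^\pi\|\le H$, and discounted visitation distributions
\[
d_{z,\pi}(\Omega)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Prob_\pi(S_t\in\Omega\mid S_0=z).
\]

\begin{definition}
An \textbf{update rule} $\hat T$ maps an estimate $Q\in\mathbb R^{\pairs}$ and a random
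collection $Z$ of transitions to a vector $\hat TQ\in\mathbb R^{\pairs}$. The law of the
states and actions in $Z$ does not depend on the rewards; trajectories and i.i.d.\ samples
under a behaviour policy $\mu$ are examples. The \textbf{operator} of the rule is
$TQ=\E[\hat TQ]$.
\end{definition}

\begin{definition}
The \textbf{contraction rate} $\Gamma$ is the Lipschitz constant of $T$ for $\|\cdot\|$. We
require $\Gamma<1$, so that $T$ has a unique fixed point $\Qfix$. The \textbf{fixed-point
bias} is $B=\|\Qfix-Q^\pi\|_2$, and the \textbf{variance} at $Q$ is
$\V=\E\|\hat TQ-TQ\|_2^2$.
\end{definition}

These are the quantities in Proposition~2.1 of \citet{rowland2020}, from which their lower
bound is derived.

\begin{definition}
The \textbf{mismatch} $D(Z,\pi,\delta)$ is the largest value of $d_{z,\pi}(\Omega)$ over
pairs $z$ and over sets $\Omega\subseteq\pairs$ that $Z$ visits with probability at most
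$\delta$.
\end{definition}

\section{Variance, contraction, and bias on one MDP}\label{sec:tradeoff}

Let $\mathcal M$ be the family of MDPs obtained by fixing the dynamics and the discount and
letting the rewards vary subject to the bound $R_{\max}$. The theorem of
\citet{rowland2020} states that every update rule satisfies
\begin{equation}\label{eq:original}
\sup_{M\in\mathcal M}\Big[\sqrt{\V}+2H\Gamma+B\Big]
\;\ge\;\sup_{\delta\in(0,1)}(1-\delta)\,H\,D(Z,\pi,\delta).
\end{equation}
Two points about this statement come first.

\textbf{The estimate.} The variance is measured at an estimate $Q$ that the statement leaves
unnamed. Some restriction on $Q$ is necessary, since \eqref{eq:original} can fail when $Q$
is very large (Appendix~\ref{app:additional}). The natural restriction is $\|Q\|\le H$.

\textbf{The fixed point.} The original argument produces the term $\Gamma\|Q-\Qfix\|$, and
so tacitly needs $\|Q-\Qfix\|\le 2H$. This does not follow from $\|Q\|\le H$: the rule
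$\hat TQ=Q/2+2H$ has fixed point $4H$. We prove \eqref{eq:original} under either condition.

\subsection{The lower bound}

\begin{restatable}{theorem}{thmTradeoff}\label{thm:tradeoff}
Fix an update rule, a target policy $\pi$, and an estimate $Q$. For every $\delta\in(0,1)$
there is an MDP in $\mathcal M$ on which
\begin{equation}\label{eq:pointwise}
H\,D(Z,\pi,\delta)\;\le\;\sqrt{\tfrac{\delta}{1-\delta}\,\V}
+\Gamma\min\big\{\|Q-\Qfix\|,\ \|Q\|+H\big\}+B .
\end{equation}
Hence, if $\|Q\|\le H$, or if $\|Q-\Qfix\|\le2H$ throughout $\mathcal M$, then
\begin{equation}\label{eq:sharp}
\sup_{M\in\mathcal M}\Big[\sqrt{\V}+2H\Gamma+B\Big]
\;\ge\;\sup_{\delta\in(0,1)}
\min\Big\{1,\sqrt{\tfrac{1-\delta}{\delta}}\Big\}\,H\,D(Z,\pi,\delta).
\end{equation}
\end{restatable}

The factor in \eqref{eq:sharp} exceeds $1-\delta$, so \eqref{eq:original} follows. It cannot
be increased for any $\delta$ (Appendix~\ref{app:additional}).

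The idea is to put reward $\pm R_{\max}$ on a set $\Omega$ attaining the mismatch, and to
let $y$ be the mean update given that $Z$ misses $\Omega$. For one of the two signs, $y$ is
at distance at least $H\,D(Z,\pi,\delta)$ from $Q^\pi$. The three steps of the path
\[
y\ \longrightarrow\ TQ\ \longrightarrow\ \Qfix\ \longrightarrow\ Q^\pi
\]
are bounded in turn by the variance, the contraction rate, and the bias.

\section{Adaptive updates: convergence of C-trace}\label{sec:ctrace}

Consider a trajectory of $L$ transitions following $\mu$ from a fixed initial distribution.
Whether $t<L$ is determined by the history $\mathcal H_t=(S_0,R_0,\dots,S_t)$. For
$\alpha\in[0,1]$ let $\pi_\alpha=\alpha\pi+(1-\alpha)\mu$ and $Q^\alpha=Q^{\pi_\alpha}$.
The trace coefficients and TD errors of Retrace with target $\pi_\alpha$ are
\begin{align*}
c_t&=\min\Big\{1,\frac{\pi_\alpha(A_t|X_t)}{\mu(A_t|X_t)}\Big\}
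=1-\alpha+\alpha\min\Big\{1,\frac{\pi(A_t|X_t)}{\mu(A_t|X_t)}\Big\},\\
\Delta_t&=R_t+\gamma\sum_a\pi_\alpha(a|X_{t+1})Q(X_{t+1},a)-Q(S_t).
\end{align*}
Write $c_{s:t}=c_s\cdots c_t$, with empty products equal to $1$. The return from time $j$
and the total increment at $z$ are
\[
Y_j=Q(S_j)+\sum_{t=j}^{L-1}\gamma^{t-j}c_{j+1:t}\Delta_t,
\qquad
U(z)=\sum_{j<L}\ind\{S_j=z\}\,\big(Y_j-Q(z)\big).
\]

\textbf{The target rate.} The trajectory also gives the estimated contraction rate
\[
\hat C(\alpha)=1-(1-\gamma)\sum_{t\ge0}\gamma^t c_{1:\min\{t,L-1\}}\in[0,1].
\]
Each $c_t$ has the form $1-\alpha w_t$ with $w_t\in[0,1]$. So $\hat C$ is continuous,
vanishes at $0$, and is either strictly increasing or identically zero. The same is then
true of $C=\E\hat C$. Given a target $\Gamma_*\in[0,C(1)]$, we let $\alpha^*\in[0,1]$ be the
solution of $C(\alpha^*)=\Gamma_*$, which is unique if $C(1)>0$.

\textbf{The algorithm.} Let $\tau_0,\tau_1,\dots$ be i.i.d.\ trajectories, and let $\sigma$
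be the sigmoid function. Fix stepsizes $\varepsilon_k\ge0$ with
$\sum_k\varepsilon_k=\infty$ and $\sum_k\varepsilon_k^2<\infty$. From given $\phi_0$ and
$Q_0$, C-trace iterates
\[
\alpha_k=\sigma(\phi_k),\qquad
\phi_{k+1}=\phi_k-\varepsilon_k\big(\hat C_k(\alpha_k)-\Gamma_*\big),\qquad
Q_{k+1}=Q_k+\varepsilon_kU_k,
\]
where $\hat C_k$ is computed from $\tau_k$, and $U_k$ from $(Q_k,\alpha_k,\tau_{k+1})$. In
the degenerate case $C(1)=0$ the parameter never moves, and we put $\alpha^*=\alpha_0$.

\textbf{Coverage.} Let $n(z)=\E\sum_{j<L}\ind\{S_j=z\}$. A pair with $n(z)=0$ is never
updated, so the original statement implicitly requires coverage. We make this explicit: any
such pair is terminal (absorbing, with zero reward) and has $Q_0(z)=0$.

\subsection{Analysis}

We use two lemmas, both proved in Appendix~\ref{app:proofs}. The first is a variant of a
lemma of \citet{derman1959}. Here $\E_k$ denotes expectation given $\mathcal F_k$, for a
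filtration $(\mathcal F_k)$.

\begin{restatable}{lemma}{lemDrift}\label{lem:drift}
Let $G_k$ be real and $\mathcal F_{k+1}$-measurable, with $\E_kG_k^2\le K$ for a constant
$K$. Outside a single null set, the following holds for all real sequences $(u_k)$, all
$b\in\mathbb R$, and all $\eta>0$. If, for all large $k$,
\[
u_{k+1}\le\max\{b,\ u_k+\varepsilon_kG_k\}
\qquad\text{and}\qquad
\big(u_k>b\ \Rightarrow\ \E_kG_k\le-\eta\big),
\]
then $\limsup_k u_k\le b$.
\end{restatable}

The second is the contraction property of Retrace, due to \citet{munos2016}.

\begin{restatable}{lemma}{lemRetrace}\label{lem:retrace}
For fixed $Q$ and $\alpha$, on the event $j<L$,
\[
\big|\E[Y_j\mid\mathcal H_j]-Q^\alpha(S_j)\big|\le\gamma\|Q-Q^\alpha\|.
\]
\end{restatable}

Together they give Theorem~3.5 of \citet{rowland2020}. The endpoints $\alpha^*\in\{0,1\}$,
where $\phi_k$ has no finite limit, need no separate treatment.

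\begin{restatable}{theorem}{thmCtrace}\label{thm:ctrace}
In the setting of Section~\ref{sec:ctrace}, suppose that $\E L^2<\infty$. Then
$\alpha_k\to\alpha^*$ and $Q_k\to Q^{\alpha^*}$ almost surely.
\end{restatable}

The usual obstacle is that the noise in $U_k$ grows with $Q_k$, so that boundedness has to
be proved before convergence. Dividing the error by its running maximum bounds the variance
of the noise. An increase in the maximum only moves the quotient towards zero, which
Lemma~\ref{lem:drift} allows. The lemma shows that the quotient tends to zero, and this
forces the maximum to stop growing.

\section{Related work}\label{sec:related}

The only earlier proofs we know of the two theorems are those of \citet{rowland2020}. The
rewards $\pm R_{\max}\ind_\Omega$, an instance of Le Cam's two-point method, are theirs, as
is the passage through $TQ$ and $\Qfix$. Our Cauchy--Schwarz step is the
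Hammersley--Chapman--Robbins inequality \citep{hammersley1950,chapman1951} for a law
conditioned on an event. \citet{derumigny2023} develop such inequalities into a general
method for bias--variance lower bounds, and the ratio $(1-\delta)/\delta$ appears in the
total variation bound of their Lemma~2.1. Our part is the use of the conditional mean to
select the MDP and to control the size of the fixed point.

For C-trace, \citet{rowland2020} appeal to \citet{robbins1951}, to an almost-sure
strengthening of that result, and to \citet[Proposition~4.5]{bertsekas1996}. The theory
behind the last of these goes back to \citet{jaakkola1994} and \citet{tsitsiklis1994}. The
latter proves boundedness by rescaling, and then convergence by induction over shrinking
boxes. We owe the idea of rescaling to these works. Running maxima also serve as scales in
\citet{karandikar2024} and \citet{mahadevan2026}. Other treatments of supremum-norm
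contractions smooth the norm \citep{chen2020} or introduce auxiliary iterates with averaged
noise \citep{chandak2026}; they give rates, which our argument does not. We claim no new
general convergence result. The saving comes from applying a scalar lemma directly to the
rescaled error, so that no separate stability proof, auxiliary iteration, or limiting ODE is
needed.

\section{Conclusion}

The trade-off between variance, contraction rate, and fixed-point bias follows, with the
optimal dependence on $\delta$, from the position of one conditional mean. The convergence
of C-trace follows from one scalar lemma used twice. The lower bound varies only the
rewards, and it would be interesting to know how much stronger it becomes when the dynamics
vary too.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
D.~P. Bertsekas and J.~N. Tsitsiklis. \emph{Neuro-Dynamic Programming}. Athena Scientific,
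1996.

\bibitem[Chandak(2026)]{chandak2026}
S.~Chandak. Concentration and mean-square bounds for contractive stochastic approximation:
A unified elementary approach. arXiv:2607.17595, 2026.

\bibitem[Chapman and Robbins(1951)]{chapman1951}
D.~G. Chapman and H.~Robbins. Minimum variance estimation without regularity assumptions.
\emph{Annals of Mathematical Statistics}, 22, 1951.

\bibitem[Chen et~al.(2020)]{chen2020}
Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam. Finite-sample analysis of
contractive stochastic approximation using smooth convex envelopes. In \emph{NeurIPS}, 2020.

\bibitem[Derman and Sacks(1959)]{derman1959}
C.~Derman and J.~Sacks. On Dvoretzky's stochastic approximation theorem. \emph{Annals of
Mathematical Statistics}, 30, 1959.

\bibitem[Derumigny and Schmidt-Hieber(2023)]{derumigny2023}
A.~Derumigny and J.~Schmidt-Hieber. On lower bounds for the bias-variance trade-off.
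\emph{Annals of Statistics}, 51, 2023. arXiv:2006.00278.

\bibitem[Hammersley(1950)]{hammersley1950}
J.~M. Hammersley. On estimating restricted parameters. \emph{Journal of the Royal
Statistical Society, Series B}, 12, 1950.

\bibitem[Jaakkola et~al.(1994)]{jaakkola1994}
T.~Jaakkola, M.~I. Jordan, and S.~P. Singh. On the convergence of stochastic iterative
dynamic programming algorithms. \emph{Neural Computation}, 6, 1994.

\bibitem[Karandikar and Rao(2024)]{karandikar2024}
R.~L. Karandikar and B.~V. Rao. Stochastic approximation in infinite dimensions.
arXiv:2402.17258, 2024.

\bibitem[Mahadevan et~al.(2026)]{mahadevan2026}
V.~Mahadevan, C.~Chen, S.~D. Liu, and S.~Zhang. Convergence of two-timescale Markovian
stochastic approximations with applications in reinforcement learning. arXiv:2605.31172,
2026.

\bibitem[Munos et~al.(2016)]{munos2016}
R.~Munos, T.~Stepleton, A.~Harutyunyan, and M.~G. Bellemare. Safe and efficient off-policy
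reinforcement learning. In \emph{NeurIPS}, 2016.

\bibitem[Robbins and Monro(1951)]{robbins1951}
H.~Robbins and S.~Monro. A stochastic approximation method. \emph{Annals of Mathematical
Statistics}, 22, 1951.

\bibitem[Rowland et~al.(2020)]{rowland2020}
M.~Rowland, W.~Dabney, and R.~Munos. Adaptive trade-offs in off-policy learning. In
\emph{AISTATS}, 2020. arXiv:1910.07478.

\bibitem[Tsitsiklis(1994)]{tsitsiklis1994}
J.~N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. \emph{Machine
Learning}, 16, 1994.

\end{thebibliography}

\clearpage
\appendix
\section*{\centering APPENDICES: Direct Proofs for Trade-Offs in Off-Policy Learning}

\section{Proofs}\label{app:proofs}

\thmTradeoff*

\begin{proof}
Let $\Omega$ attain $D=D(Z,\pi,\delta)$, let $E$ be the event that $Z$ misses $\Omega$, and
put $\kappa=\sqrt{\delta/(1-\delta)}$. Take the deterministic rewards
$\pm R_{\max}\ind_\Omega$, so that $Q^\pi(z)=\pm H d_{z,\pi}(\Omega)$ and $\|Q^\pi\|=HD$. On
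$E$ every observed reward is zero, so $y=\E[\hat TQ\mid E]$ does not depend on the sign.
Choose the sign for which the first inequality below holds:
\begin{equation}\label{eq:sign}
\|y+Q^\pi\|\le\|y-Q^\pi\|\le\|y-\Qfix\|+\|\Qfix-Q^\pi\|=:\ell .
\end{equation}
In each coordinate $y-TQ=\operatorname{Cov}(\hat TQ,\ind_E)/\Prob(E)$. Since
$\Prob(E)\ge1-\delta$, Cauchy--Schwarz gives $\|y-TQ\|\le\kappa\sqrt{\V}$. Using
$2Q^\pi=(y+Q^\pi)-(y-Q^\pi)$ on the left and $\Qfix=T\Qfix$ on the right, we get
\begin{equation}\label{eq:chain}
HD\le\ell\le\kappa\sqrt{\V}+\Gamma\|Q-\Qfix\|+B .
\end{equation}
This is \eqref{eq:pointwise} with the first entry of the minimum.

For the second entry, \eqref{eq:sign} and the identity
$2\Qfix=(y+Q^\pi)+(\Qfix-y)+(\Qfix-Q^\pi)$ give $\|\Qfix\|\le\ell$. So \eqref{eq:chain}
yields
\[
(1-\Gamma)HD\le(1-\Gamma)\ell\le\kappa\sqrt{\V}+\Gamma\|Q\|+B,
\]
and we add $\Gamma HD\le\Gamma H$. Dividing \eqref{eq:pointwise} by $\max\{1,\kappa\}$ gives
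\eqref{eq:sharp}.
\end{proof}

\lemDrift*

\begin{proof}
The martingale $W_i=\sum_{k<i}\varepsilon_k(G_k-\E_kG_k)$ is bounded in $L^2$, and so
converges almost surely. Fix a path on which it converges and $|\E_kG_k|\le\sqrt K$ for all
$k$. If $j$ is large and $u_{j+1},\dots,u_i$ all exceed $b$, summing the hypotheses gives
\[
u_i\le u_j+\sqrt K\,\varepsilon_j-\eta\sum_{j<k<i}\varepsilon_k+W_i-W_j .
\]
For fixed $j$ the right side tends to $-\infty$ as $i\to\infty$. Hence $u_j\le b$ for
infinitely many $j$. For large $i$ with $u_i>b$, let $j$ be the last such index before $i$.
Then $j\to\infty$ with $i$, and the display gives $u_i\le b+o(1)$.
\end{proof}

\lemRetrace*

\begin{proof}
We follow the telescoping argument of \citet{munos2016}. Continue the trajectory under
$\mu$, and set $c_t=0$ for $t\ge L$, so that the sum defining $Y_j$ runs to infinity. Let
$e=Q-Q^\alpha$. By the Bellman equation, the TD error of $Q^\alpha$ at time $t$ has mean
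zero given $\mathcal H_t$. Subtracting these errors and shifting an index,
\[
\E[Y_j\mid\mathcal H_j]-Q^\alpha(S_j)
=\E\Big[\sum_{t>j}\gamma^{t-j}c_{j+1:t-1}
\Big(\sum_a\pi_\alpha(a|X_t)e(X_t,a)-c_te(S_t)\Big)\Bigm|\mathcal H_j\Big].
\]
Average the inner bracket over $A_t\sim\mu(\cdot|X_t)$. Since
$\mu(A_t|X_t)c_t\le\pi_\alpha(A_t|X_t)$, the result is a non-negative combination of the
values $e(X_t,a)$, whose total weight is the average of $1-c_t$. The display is therefore at
most
\[
\gamma\|e\|\;\E\Big[\sum_{t>j}(c_{j+1:t-1}-c_{j+1:t})\Bigm|\mathcal H_j\Big]\le\gamma\|e\|
\]
in absolute value.
\end{proof}

\thmCtrace*

\begin{proof}
\emph{The parameter.} We may assume $C(1)>0$. Let $\mathcal F_k$ be generated by
$\tau_0,\dots,\tau_{k-1}$, and put $G_k=\Gamma_*-\hat C_k(\alpha_k)\in[-1,1]$. For any $b$
with $\sigma(b)>\alpha^*$,
\[
\phi_k>b\quad\Longrightarrow\quad
\E_kG_k=\Gamma_*-C(\alpha_k)\le\Gamma_*-C(\sigma(b))<0 .
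\]
Lemma~\ref{lem:drift} with $u_k=\phi_k$ gives $\limsup_k\phi_k\le b$. Hence
$\limsup_k\alpha_k\le\alpha^*$, a bound that is trivial if $\alpha^*=1$. The same argument
for $(-\phi_k,-G_k)$ gives $\liminf_k\alpha_k\ge\alpha^*$. Also
$Q^\alpha=(I-\gamma P^{\pi_\alpha})^{-1}r$ is continuous in $\alpha$, where $P^{\pi_\alpha}$
is the transition matrix on pairs and $r$ is the mean reward. So
$Q^{\alpha_k}\to Q^{\alpha^*}$ almost surely.

\emph{The values.} Now let $\mathcal F_k$ be generated by $\tau_0,\dots,\tau_k$, and put
\[
e_k=Q_k-Q^{\alpha^*},\qquad
m_k=\max\{1,\|e_0\|,\dots,\|e_k\|\},\qquad
\lambda=\limsup_k\frac{\|e_k\|}{m_k}\le1 .
\]
Fix a sign and a pair $z$ with $n(z)>0$. Let $u_k=\pm e_k(z)/m_k$ and $G_k=\pm U_k(z)/m_k$.
Each TD error is at most $R_{\max}+2H+2m_k$ in absolute value, so
$|G_k|\le L(R_{\max}+2H+2)/(1-\gamma)$, where $L$ is the length of $\tau_{k+1}$. Thus
$\E_kG_k^2$ is bounded by a constant. Since $m_k$ is non-decreasing,
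\[
u_{k+1}=\frac{m_k}{m_{k+1}}(u_k+\varepsilon_kG_k)\le\max\{0,\ u_k+\varepsilon_kG_k\}.
\]
Summing Lemma~\ref{lem:retrace} over the visits to $z$ gives
\[
\big|\E_kU_k(z)+n(z)(Q_k-Q^{\alpha_k})(z)\big|\le\gamma\,n(z)\|Q_k-Q^{\alpha_k}\| .
\]
We divide by $m_k\ge1$ and use $Q_k-Q^{\alpha_k}=e_k+o(1)$ to obtain, almost surely,
\[
\E_kG_k\le n(z)\,(\gamma\lambda-u_k)+o(1).
\]
So Lemma~\ref{lem:drift} applies to every $b>\gamma\lambda$, with
$\eta=n(z)(b-\gamma\lambda)/2$; the lemma allows $b$ and $\eta$ to depend on the path. Hence
$\limsup_ku_k\le\gamma\lambda$. This holds for both signs and every $z$ with $n(z)>0$, and
$e_k$ vanishes at the other pairs. Therefore $\lambda\le\gamma\lambda$, and $\lambda=0$.

Finally, $m_k>m_{k-1}$ implies $\|e_k\|/m_k=1$, which can now happen only finitely often. So
$m_k$ is eventually constant, and $e_k\to0$.
\end{proof}

\section{Additional results}\label{app:additional}

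Both examples use one state and one action, and $R_{\max}>0$. Fix $\delta\in(0,1)$. Let $Z$
be an infinite trajectory with probability $\delta$, and empty otherwise. Then
$D(Z,\pi,\delta')$ is $1$ for $\delta'\ge\delta$ and $0$ for $\delta'<\delta$. Let $\xi$ be
the long-run average reward in $Z$ divided by $\delta(1-\gamma)$, with $\xi=0$ if $Z$ is
empty. By the law of large numbers, $\xi=Q^\pi/\delta$ almost surely when $Z$ is non-empty.
Thus $\xi$ has mean $Q^\pi$ and variance $(Q^\pi)^2(1-\delta)/\delta$.

\subsection{Optimality of the constant}

For $\theta\in[0,1]$, the rule $\hat TQ=\theta\xi$ has
\[
\Gamma=0,\qquad B=(1-\theta)|Q^\pi|,\qquad
\sqrt{\V}=\theta|Q^\pi|\sqrt{(1-\delta)/\delta}.
\]
The right side of \eqref{eq:pointwise} equals $|Q^\pi|$, whose maximum over $\mathcal M$ is
$H$. So \eqref{eq:pointwise} is tight for every $\theta$. Taking $\theta=0$ when
$\delta\le1/2$, and $\theta=1$ otherwise, gives equality in \eqref{eq:sharp}.

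\subsection{Necessity of a bound on the estimate}

Fix $Q>2H$, and consider the rule
\[
\hat TQ'=\xi\,\min\Big\{1,\frac{|Q'-Q|}{Q-H}\Big\}.
\]
On every MDP in $\mathcal M$ it has variance zero at $Q$, contraction rate at most
$H/(Q-H)<1$, and fixed point $Q^\pi$. The left side of \eqref{eq:original} is then at most
$2H^2/(Q-H)$, whilst the right side is $(1-\delta)H$. So \eqref{eq:original} fails for large
$Q$.

\end{document}
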